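\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,bm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\bias}{bias}

\begin{document}
\begin{frontmatter}

\title{Gaussian Kernel Approximation with Sparse Random Features on the Cube:
Optimal Bias and Sparsity Thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Random Bernoulli features accelerate kernel principal component analysis by
replacing each Gaussian frequency with a sparse vector plus a constant offset.
However, this leaves a bias in the kernel that no number of features removes.
We determine how far other sparse frequencies, with arbitrarily dependent
coordinates, can reduce it. The kernel width is proportional to the dimension
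$D$, the bias is measured uniformly on a cube of fixed side, and the frequencies
are independent of the data and have expected density $p$. Without an offset,
the optimal bias for fixed $p$ and $D\to\infty$ has order $D^{-\alpha(p)}$,
where the integer $\alpha(p)$ jumps exactly at the densities
$1/3,7/15,19/35,\dots$ given by Wallis products. With an offset, the jumps are
characterized by a one-dimensional moment problem. The first occurs at
$2\sqrt2-5/2\approx0.3284$, and Bernoulli features of fixed density have optimal
order exactly when $p$ is below this number. The offset at most doubles the
exponent, and this factor is attained asymptotically as $p\to1$. Finally, with
$1\le N\le cD^3$ nonzeros in total, for a small constant $c$, the optimal
worst-case expected spectral error on $n$ samples has order $nN^{-1/3}$.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Kernel principal component analysis (PCA) is a standard tool for monitoring
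nonlinear industrial processes \cite{Lee}. Its cost can be reduced by random
Fourier features \cite{RR,LP}, which still multiply every observation by a dense
Gaussian matrix. To avoid this product, Chen and Jiang \cite{CJ} propose random
Bernoulli features. Their frequency matrix is a sparse Bernoulli matrix of
density $p$, centered and rescaled, and their experiments use $p=0.05$. It is
natural to ask whether a better distribution of the same number of nonzeros
would approximate the Gaussian kernel more accurately.

Several sparse replacements for Gaussian matrices have been studied.
\cite{Ach} introduces a three-point law of density $1/3$ for random projections,
and \cite{LHC} considers much smaller densities. \cite[Proposition 2]{GP} shows
that $1/3$ is the smallest density of a $1$-sub-Gaussian variable of unit
variance. More generally, the largest atom compatible with given moments is a
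classical subject \cite{Akh}. For kernels, \cite{ALC} shows that sparse ternary
weights asymptotically lose nothing under a high-dimensional mixture model, and
\cite{DDR} samples frequencies from tensor products of Gauss quadrature rules.
\cite{Smola} finds a bias inversely proportional to the row sparsity for certain
one-bit sketches. These results concern particular ensembles or a single
coordinate, so they do not limit what a frequency vector with dependent
coordinates can achieve. Another approach replaces sparsity by fast Hadamard
transforms \cite{LSS}, for which \cite{MSW} proves a nearly optimal running time.
Those frequencies are dense, and our lower bounds do not apply to them.

In this paper, we optimize over all laws of the frequency vector. Throughout,
the data lie in a cube of fixed side, the kernel width is proportional to the
dimension $D$, and the frequencies are independent of the data. We prove the
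following.
\begin{itemize}
\item With $s\ge1$ nonzeros per frequency on average, the bias is at least of
order $1/s$. This remains true after adding a dense correction from any fixed
subspace of dimension $r\ge1$, provided that $rs/D$ is below a constant.
Bernoulli features attain this order.
\item Without an offset, we find the order of the optimal bias at every fixed
density. It is $D^{-1}$ below $1/3$, $D^{-2}$ at $1/3$, $D^{-3}$ between $1/3$
and $7/15$, and so on.
\item The constant offset, which \cite{CJ} uses only for centering, moves these
thresholds. The first one drops from $1/3$ to $2\sqrt2-5/2$, where a mixture of
Bernoulli and three-point frequencies has bias of order $D^{-2}$. We
characterize all the thresholds and find their asymptotics.
\end{itemize}
The main difficulty lies in the lower bounds. Testing one coordinate at a time
loses a factor $D$, and the frequencies need not have any moments. We recover
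this factor by writing the tests as differences of positive definite
trigonometric polynomials in all $D$ coordinates.

Section~\ref{sec:model} defines the problem and reduces it to a moment problem.
Section~\ref{sec:main} gives the optimal bias in three settings and the resulting
computational cost. Section~\ref{sec:conc} concludes. All proofs are in the
supplementary material at the end.

\section{Kernel Approximation Based on Sparse Random Features}\label{sec:model}

\subsection{Sparse Random Features with an Offset}

Fix $R>0$. We consider data $\bm x_1,\dots,\bm x_n\in[0,R]^D$ and the kernel
$k(\bm x,\bm y)=\exp(-\|\bm x-\bm y\|_2^2/(2D))$. Any width proportional to $D$
reduces to this one by changing $R$. Given random frequencies
$\bm w_1,\dots,\bm w_m\in\mathbb R^D$, let
\begin{equation}\label{features}
z_j(\bm x)=\sqrt2\cos\Big(\frac{\bm w_j^\top\bm x}{\sqrt D}+u_j\Big),\qquad
[\hat{\bm K}]_{il}=\frac1m\sum_{j=1}^m z_j(\bm x_i)z_j(\bm x_l).
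\end{equation}
The phases $u_j$ are uniform on $(0,2\pi)$ and independent of each other and of
the frequencies. The matrix $\hat{\bm K}$ estimates
$\bm K=[k(\bm x_i,\bm x_l)]$. Since
$\E z_j(\bm x)z_j(\bm y)=\E\cos(\bm w_j^\top(\bm x-\bm y)/\sqrt D)$, the largest
bias over the cube is
\[
\bias(\bm w)=\sup_{\|\bm t\|_\infty\le R/\sqrt D}
\big|\E\cos(\bm w^\top\bm t)-e^{-\|\bm t\|_2^2/2}\big|.
\]

The Bernoulli frequency of \cite{CJ} is $\bm w=(\bm B-p\bm1)/\sqrt{p(1-p)}$,
where $\bm B$ has independent Bernoulli$(p)$ entries. It is dense but cheap,
because $\bm1^\top\bm x$ is computed once for all features. The same saving is
available for any offset $\eta\bm1$, even if $\eta$ varies between features. We
therefore use two costs: the number $\|\bm w\|_0$ of nonzero entries, and
$\|\bm w\|_0^*=\min_{\eta\in\mathbb R}\|\bm w-\eta\bm1\|_0$.

\begin{definition}
The optimal biases at density $p$, without and with an offset, are
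\begin{align*}
\cE(p,D)&=\inf\{\bias(\bm w):\E\|\bm w\|_0\le pD\},\\
\cE^*(p,D)&=\inf\{\bias(\bm w):\E\|\bm w\|_0^*\le pD\},
\end{align*}
where $\bm w$ ranges over all random vectors in $\mathbb R^D$.
\end{definition}

We write $\asymp$ for equality up to positive constant factors. In statements
about a fixed $p$, the dimension tends to infinity and the constants may depend
on $p$ and $R$.

\subsection{Reduction to a Moment Problem}

Let $\gamma$ be the standard Gaussian measure on $\mathbb R$. For a probability
measure $\rho$, write $\rho(f)=\int f\,d\rho$, and let
$A(\rho)=\max_\eta\rho(\{\eta\})$ be the mass of its largest atom. The relevant
object is the empirical distribution of the coordinates of $\bm w$. When the
coordinates are dependent, it can remain random as $D\to\infty$.

\begin{definition}
Let $a\ge0$ be an integer. A random probability measure $\rho$ on $\mathbb R$ is
\emph{$a$-admissible} if
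\begin{itemize}
\item[(M1)] $\rho(x^j)=\gamma(x^j)$ almost surely for $1\le j\le a+2$;
\item[(M2)] $\E\rho(x^{2j})=\gamma(x^{2j})$ for $1\le j\le a$, and
$\E\rho(x^{2a+2})\le\gamma(x^{2a+2})$.
\end{itemize}
Set $p_0^*=0$. For $a\ge1$, set $p_a^*=1-\sup\E A(\rho)$, where the supremum is
over all $a$-admissible $\rho$.
\end{definition}

The sequence $p_a^*$ is nondecreasing. The low moments must be Gaussian in
every realization, while the higher even moments are constrained only on
average. The next two lemmas show that these conditions decide whether the bias
can be smaller than $D^{-a}$.

\begin{lemma}[Sufficiency]\label{lem:suff}
(i) Let $a\ge0$, and let $\rho$ be $a$-admissible with equality in (M2). Suppose
that $\rho$ takes finitely many values, each finitely supported. Draw $\rho$,
and then draw $w_1,\dots,w_D$ independently from $\rho$. Then
$\bias(\bm w)=O(D^{-a-1})$.

(ii) Let $a\ge1$, and let $\rho$ be any $a$-admissible random measure. If
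$p>1-\E A(\rho)$, then $\cE^*(p,D)=O(D^{-a-1})$. If $p>1-\E\rho(\{0\})$, then
$\cE(p,D)=O(D^{-a-1})$.
\end{lemma}

\begin{lemma}[Necessity]\label{lem:nec}
Fix $a\ge1$ and $p\in(0,1)$. If $\liminf_{D\to\infty}D^a\cE^*(p,D)=0$, then some
$a$-admissible $\rho$ satisfies $\E A(\rho)\ge1-p$.
\end{lemma}

\section{Optimal Bias of Sparse Random Features}\label{sec:main}

\subsection{Very Sparse Frequencies}

We first allow the density to tend to zero. In this regime the offset can be
taken from a general subspace.

\begin{theorem}\label{thm:sparse}
There are constants $c_1\in(0,1/2]$ and $C_1$, depending only on $R$, with the
following properties.

(i) Let $r\ge1$ be an integer and $s\ge1$, with $rs\le c_1D$. Let
$L\subset\mathbb R^D$ be a fixed subspace of dimension at most $r$. If
$\E\min_{\bm v\in L}\|\bm w-\bm v\|_0\le s$, then $\bias(\bm w)\ge c_1/s$.

(ii) The Bernoulli frequency has bias at most $C_1/(pD)$ for $1/D\le p\le1/2$.
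For every fixed $p\in(0,1)$, its bias is $\asymp1/D$.
\end{theorem}

Thus, at small densities, changing the values, positions or dependence of the
nonzeros improves on Bernoulli features by at most a constant factor.

\subsection{Fixed Density without an Offset}

Define
\[
p_r=1-\prod_{j=1}^r\frac{2j}{2j+1},\qquad\text{so that}\quad
p_0=0,\ \ p_1=\frac13,\ \ p_2=\frac7{15},\ \ p_3=\frac{19}{35}.
\]
The number $1-p_r$ is the central weight of the $(2r+1)$-point Gauss--Hermite
rule.

\begin{theorem}\label{thm:plain}
For every fixed $p\in(0,1)$, we have $\cE(p,D)\asymp D^{-\alpha(p)}$, where
\[
\alpha(p)=\begin{cases}2r,&p=p_r,\\ 2r+1,&p_r<p<p_{r+1}.\end{cases}
\]
\end{theorem}

At $p=p_r$, the rate is attained by independent Gauss--Hermite coordinates.
These are the subsampled grids of \cite{DDR}, and $r=1$ gives the law of
\cite{Ach}. The theorem shows that no law with as many zeros on average has a
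bias of smaller order.

\subsection{Fixed Density with an Offset}

Lemmas~\ref{lem:suff} and~\ref{lem:nec} identify the thresholds when an offset is
allowed.

\begin{theorem}\label{thm:offset}
Fix $a\ge1$ and $p\in(0,1)$. If $p<p_a^*$, then $\cE^*(p,D)=\Omega(D^{-a})$. If
$p>p_a^*$, then $\cE^*(p,D)=O(D^{-a-1})$. Moreover,
\[
\cE^*(p,D)\asymp D^{-a}\qquad\text{for }p_{a-1}^*<p<p_a^*.
\]
\end{theorem}

We write $\alpha^*(p)=a$ on this last interval. The next theorem locates the
thresholds.

\begin{theorem}\label{thm:values}
(i) $p_1^*=2\sqrt2-5/2$ and $p_2^*=1/3$. Moreover,
$\cE^*(p_1^*,D)\asymp D^{-2}$.

(ii) $p_{\lfloor(a+2)/4\rfloor}\le p_a^*\le p_{\lceil a/2\rceil}$ for all
$a\ge1$.

(iii) $1-p_a^*\sim\sqrt{\pi/a}$ as $a\to\infty$.

Consequently, for $p$ outside the two sequences of thresholds,
$\alpha(p)\le\alpha^*(p)\le2\alpha(p)$. As such $p$ tends to $1$,
\[
\alpha(p)\sim\frac{\pi}{2(1-p)^2},\qquad \alpha^*(p)\sim\frac{\pi}{(1-p)^2}.
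\]
\end{theorem}

The frequency that attains the first threshold is explicit. Its coordinates are
drawn independently from a law $\rho$, chosen anew for each feature:
\begin{equation}\label{mixture}
\rho=\begin{cases}
\frac12(\delta_{-1}+\delta_1),&\text{with probability }3-2\sqrt2,\\[3pt]
\frac1{\sqrt2}\delta_0+\frac{2-\sqrt2}{4}(\delta_{-\zeta}+\delta_{\zeta}),
&\text{with probability }2\sqrt2-2,
\end{cases}
\end{equation}
where $\zeta=\sqrt{2+\sqrt2}$. The first case is the Bernoulli frequency with
$p=1/2$. Its fourth moment is too small, and that of the second case is too
large. Each case alone has bias of order $1/D$, and the two errors cancel.
Table~\ref{tab} compares the rates.

\begin{table}[ht]
\centering
\caption{The exponent of $1/D$ in the bias at fixed density $p$.}\label{tab}
\begin{tabular}{cccc}
\hline
Density & Bernoulli & Best, no offset & Best, with offset\\
\hline
$0<p<2\sqrt2-5/2$ & 1 & 1 & 1\\
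$2\sqrt2-5/2\le p<1/3$ & 1 & 1 & 2\\
$1/3<p<7/15$ & 1 & 3 & between 3 and 6\\
$7/15<p<19/35$ & 1 & 5 & between 5 and 10\\
\hline
\end{tabular}
\end{table}

\subsection{Computational Complexity Analysis}

We now return to the spectral norm error studied in \cite{CJ}. A \emph{design}
is any joint law of $\bm w_1,\dots,\bm w_m$, so different features may also be
dependent. Its \emph{cost} is $\sum_j\E\|\bm w_j\|_0^*$. Its \emph{error} is the
supremum of $\E\|\hat{\bm K}-\bm K\|$ over all $n$-tuples of points in
$[0,R]^D$, with $\hat{\bm K}$ as in \eqref{features}.

\begin{theorem}\label{thm:spectral}
Let $n\ge2$.

(i) The smallest error of a design with $m$ features and cost at most $mpD$ is
$\asymp n\big(m^{-1/2}+\cE^*(p,D)\big)$, with absolute constants.

(ii) Let $1\le N\le(c_1D)^3$. The smallest error of a design with cost at most
$N$ and any number of features is $\asymp nN^{-1/3}$, with constants depending
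only on $R$. Bernoulli features with $m=\lfloor N^{2/3}\rfloor$ and $pD=N^{1/3}$
attain it.
\end{theorem}

The bound in \cite[Theorem 1]{CJ} has no bias term, and it tends to zero as
$m\to\infty$ with $n$, $D$ and $p$ fixed. It therefore cannot hold as stated. For
example, when $D=1$ and $p=1/2$ the limiting kernel is $\cos(x-y)$.
Theorem~\ref{thm:spectral} gives the term that must be added on the cube, however
the sparse frequencies are chosen.

\section{Conclusion}\label{sec:conc}

For the Gaussian kernel of width proportional to $D$ on a fixed cube, random
Bernoulli features of fixed density have a bias of optimal order exactly when
$p<2\sqrt2-5/2$. Beyond that density the optimal exponent rises in integer steps,
and the offset can double it. Closed forms for $p_a^*$ with $a\ge3$, and the rate
exactly at $p=p_a^*$ for $a\ge2$, are not determined here. Our results concern
worst-case kernel approximation, so they do not contradict the fault detection
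rates reported in \cite{CJ}.

\section*{Supplementary Materials}

\subsection*{S1. Classical facts}

Let $h_j$ be the orthonormal Hermite polynomials for $\gamma$, and put
$\Lambda_l=\sum_{j<l}h_j^2$. A measure is \emph{exact to degree $d$} if its
moments of orders $0,\dots,d$ are those of $\gamma$. Facts (F1)--(F3) are
standard \cite{Akh,Simon}, and (F4) is Richter's theorem \cite{Richter}.
\begin{itemize}
\item[(F1)] We have $xh_j=\sqrt{j+1}\,h_{j+1}+\sqrt j\,h_{j-1}$,
$h_j'=\sqrt j\,h_{j-1}$ and $h_{2j}(0)^2=4^{-j}\binom{2j}j$. Consecutive $h_j$
have no common zero. Summation and Wallis' formula give
\[
\Lambda_{2r+1}(0)=\Lambda_{2r+2}(0)=(1-p_r)^{-1}\sim2\sqrt{r/\pi}.
\]
\item[(F2)] For real $\tau$, the polynomial $h_l-\tau h_{l-1}$ has $l$ simple
real zeros. They are the eigenvalues of the symmetric tridiagonal matrix with
off-diagonal $(\sqrt1,\dots,\sqrt{l-1})$ and diagonal $(0,\dots,0,\tau\sqrt l)$.
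The measure $\sigma_{l,\tau}$ with mass $1/\Lambda_l(x)$ at each zero $x$ is
exact to degree $2l-2$. The Gauss rule $\sigma_{l,0}$ is exact to degree $2l-1$,
and $\sigma_{l,0}(x^{2l})<\gamma(x^{2l})$.
\item[(F3)] If the Hankel matrix $(\mu_{i+j})_{0\le i,j\le d}$ is positive
definite, then $\mu_0,\dots,\mu_{2d}$ are the moments of a finitely supported
positive measure.
\item[(F4)] Given a finite positive measure and finitely many integrable
functions, some finitely supported positive measure has the same mass and the
same integrals. Its atoms can be chosen in any given set of full measure.
\end{itemize}
We also use the following elementary bound for complex numbers $y_i$:
\begin{equation}\label{product}
\Big|\prod_i(1+y_i)-1-\sum_iy_i\Big|\le\Big(\sum_i|y_i|\Big)^2
\exp\Big(\sum_i|y_i|\Big).
\end{equation}
The symbol $\E_\gamma$ denotes expectation under a standard Gaussian vector.

\subsection*{S2. Proof of Lemma~\ref{lem:suff}}

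(i) We use an Edgeworth expansion conditionally on $\rho$. The generating
function of the Hermite polynomials gives
\[
\psi(t):=e^{t^2/2}\rho(e^{\ii tx})-1=\sum_{j\ge1}\rho(h_j)
\frac{(\ii t)^j}{\sqrt{j!}},
\]
and conditional independence gives
\begin{equation}\label{edgeworth}
\E\cos(\bm w^\top\bm t)=e^{-\|\bm t\|_2^2/2}\,
\E\operatorname{Re}\prod_{i=1}^D(1+\psi(t_i)).
\end{equation}
By (M1), $\psi(t)=O(|t|^{a+3})$. Only even $j$ contribute to
$\operatorname{Re}\psi$, so equality in (M2) gives
$\E\operatorname{Re}\psi(t)=O(t^{2a+4})$. By \eqref{product}, the bias is
\[
O(D\cdot D^{-a-2})+O\big((D\cdot D^{-(a+3)/2})^2\big)=O(D^{-a-1}).
\]

(ii) Apply (F4) to the law of $\rho$ and the functions $A(\rho)$ and
$\rho(x^{2j})$, $j\le a+1$. We may then assume that $\rho$ takes finitely many
values. In each value, keep a largest atom and apply (F4) to the remaining mass,
preserving the moments up to order $2a+2$. Now $\rho$ is finitely supported and
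admissible, and $\E A(\rho)$ has not decreased.

Let $\Delta=\gamma(x^{2a+2})-\E\rho(x^{2a+2})\ge0$ and $\delta\in(0,1)$.
Increasing the last diagonal entry of the Gaussian Hankel matrix keeps it
positive definite. By (F3), there is thus a finitely supported $\sigma$, exact to
degree $2a+1$, with
$\sigma(x^{2a+2})=\gamma(x^{2a+2})+(1-\delta)\Delta/\delta$. It satisfies (M1),
since $a+2\le2a+1$. Replace $\rho$ by $\sigma$ with probability $\delta$. Then
(M2) holds with equality, so (i) applies. The resulting frequency satisfies
\[
\E\|\bm w\|_0^*\le D\big(1-(1-\delta)\E A(\rho)\big)\le pD
\]
for small $\delta$. For the second assertion, keep the atom at $0$ instead of a
largest atom. \qed

\subsection*{S3. Positive definite tests and the proof of Lemma~\ref{lem:nec}}

Multiplying $\bm w$ by an independent random sign changes neither its bias nor
its costs. We therefore assume that $\bm w$ is symmetric, and we put
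$\varepsilon=\bias(\bm w)$. For a trigonometric polynomial
$T(\bm w)=\sum_{\bm t}c_{\bm t}e^{\ii\bm t^\top\bm w}$, let
$\|T\|=\sum|c_{\bm t}|$. This norm is submultiplicative. If every $\bm t$ in the
sum satisfies $\|\bm t\|_\infty\le R/\sqrt D$, then
\begin{equation}\label{transfer}
|\E T-\E_\gamma T|\le\varepsilon\|T\|.
\end{equation}

Fix an integer $J\ge1$, and set $b=R/(3J\sqrt D)$ and $G_0=e^{-R^2/(36J)}$.
Define
\[
S(x)=\frac{\sin bx}{b},\quad g(x)=\cos^{2J}\frac{bx}2,\quad
G=\prod_{i=1}^Dg(w_i),\quad \rho_{\bm w}=\frac1D\sum_{i=1}^D\delta_{S(w_i)}.
\]
Equal coordinates have equal images under $S$, and $S(0)=0$. Hence
\begin{equation}\label{atoms}
\rho_{\bm w}(\{0\})\ge1-\|\bm w\|_0/D,\qquad
A(\rho_{\bm w})\ge1-\|\bm w\|_0^*/D.
\end{equation}

Let $P=\sum_{j\le J}P_jx^j$ be a real polynomial that is even or odd. Put
$\iota=1$ in the first case and $\iota=\ii$ in the second. For
\begin{equation}\label{M}
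M\ge\max\Big\{1,\ \frac{4^J}{D}\sum_j|P_j|b^{-j}\Big\},
\end{equation}
define
\[
\Phi=\prod_{i=1}^D\Big(g(w_i)+\frac{\iota P(S(w_i))}{DM}\Big).
\]
The coefficient of $e^{\ii jbx}$ in $g$ is $4^{-J}\binom{2J}{J+j}\ge4^{-J}$ for
$|j|\le J$. The function $\iota P(S(x))$ involves only these exponentials, with
real coefficients of size at most $\sum_j|P_j|b^{-j}$. By \eqref{M}, every factor
of $\Phi$ has nonnegative coefficients. It follows that
\[
\|G\|=1,\qquad \|\Phi\|=\Phi(\bm0)\le e^{|P(0)|}.
\]
By the choice of $b$, inequality \eqref{transfer} applies to products of at most
three factors from $G,\Phi,\overline\Phi$.

\begin{lemma}\label{lem:tests}
Let $W=(3-G/G_0)^2/(4G_0)$ and $\omega=GW\ge0$. The following bounds hold with a
constant $C$ depending only on $R$, $J$ and an upper bound for $\max_j|P_j|$.

(i) $\E(G-G_0)^2+\E|\omega-1|\le C(D^{-1}+\varepsilon)$.

(ii) If $P$ is even and nonnegative, then
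\[
\E[\omega\,\rho_{\bm w}(P)]\le\gamma(P)+C(D^{-1}+M^{-1}+M\varepsilon).
\]

(iii) If $\gamma(P)=0$, then $\E|M(\Phi-G)|^2\le C(D^{-1}+M^2\varepsilon)$.
\end{lemma}

\begin{proof}
We have $|S(x)|\le|x|$, $|S(x)-x|\le b^2|x|^3/6$ and
$g(x)=1-Jb^2x^2/4+O(b^4x^4)$. Thus, for $0\le l\le3$,
\begin{equation}\label{gauss}
\begin{gathered}
\gamma(g^l)=1+O(D^{-1}),\qquad\gamma(g^l)^D=G_0^l+O(D^{-1}),\\
\gamma(g^lP(S))=\gamma(P)+O(D^{-1}).
\end{gathered}
\end{equation}

(i) The bound for $(G-G_0)^2$ follows from \eqref{transfer} and \eqref{gauss}.
With $v=G/G_0\in[0,1/G_0]$, we have $\omega-1=(v-1)^2(v-4)/4$. Hence
$|\omega-1|\le C(G-G_0)^2$.

(ii) Expand $\Phi$ and keep the terms of first order in $P$. Since $P\ge0$ and
$0\le g\le1$, this gives $M(\Phi-G)\ge G\rho_{\bm w}(P)$ at every $\bm w$.
Multiply by $W\ge0$ and use \eqref{transfer}:
\[
\E[\omega\rho_{\bm w}(P)]\le M\E_\gamma[W(\Phi-G)]+CM\varepsilon.
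\]
For $l=0,1,2$, independence and \eqref{gauss} give
\begin{align*}
M\E_\gamma[G^l(\Phi-G)]
&=M\gamma(g^{l+1})^D\Big[\Big(1+\frac{\gamma(g^lP(S))}{DM\gamma(g^{l+1})}
\Big)^D-1\Big]\\
&=G_0^{l+1}\gamma(P)+O(D^{-1}+M^{-1}).
\end{align*}
Now $W$ is a quadratic polynomial in $G$ whose value at $G_0$ is $1/G_0$.
Summing over its three terms proves (ii).

(iii) Put
\[
U=\gamma(g^2),\qquad B=\frac{\iota\gamma(gP(S))}{DM},\qquad
V=\frac{\gamma(P(S)^2)}{(DM)^2}.
\]
The number $B$ is real, since it vanishes for odd $P$. We have $U\le1$,
$B=O(D^{-2}M^{-1})$ by \eqref{gauss}, and $V=O(D^{-2}M^{-2})$. Taylor's theorem
gives
\begin{align*}
\E_\gamma|\Phi-G|^2&=(U+2B+V)^D-2(U+B)^D+U^D\\
&=O(DV+D^2B^2)=O(D^{-1}M^{-2}).
\end{align*}
Applying \eqref{transfer} to $|\Phi-G|^2$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nec}]
Along a sequence of dimensions, choose $\bm w$ with $\E\|\bm w\|_0^*\le pD$ and
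$\varepsilon=o(D^{-a})$. Take $J=2a+2$. By Lemma~\ref{lem:tests}(i), $G\to G_0$
and $\omega\to1$ in probability.

\emph{Step 1: averaged moments.} For a fixed even polynomial $Q\ge0$ of degree
at most $2a+2$, condition \eqref{M} holds with $M$ a constant multiple of $D^a$.
Lemma~\ref{lem:tests}(ii) gives
\begin{equation}\label{limsup}
\limsup\E[\omega\rho_{\bm w}(Q)]\le\gamma(Q).
\end{equation}
In particular, $Y=\rho_{\bm w}(x^{2a+2})$ is bounded in probability.

\emph{Step 2: moments in each realization.} Let $P=h_j$ with $1\le j\le a+2$.
Condition \eqref{M} holds with $M$ a constant multiple of $D^{a/2}$. By
Lemma~\ref{lem:tests}(iii), $M(\Phi-G)\to0$ in probability.

Work on the event $G\ge G_0/2$, whose probability tends to one. There
$g(w_i)\ge G_0/2$ for all $i$, and $\sum_i(1-g(w_i))\le-\log G\le C$. Write
$\Phi/G=\prod_i(1+y_i)$, where $y_i=\iota P(S(w_i))/(DMg(w_i))$. Since
$\sum_i|y_i|\le C(1+Y)/M$ and $M\to\infty$, inequality \eqref{product} shows that
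$M\sum_iy_i\to0$ in probability. Also $\max_i|S(w_i)|^{2a+2}\le DY$, so
\[
\Big|M\sum_iy_i-\iota\rho_{\bm w}(P)\Big|\le\frac CD\max_i|P(S(w_i))|
\le\frac CD(1+DY)^{\frac{a+2}{2a+2}}.
\]
The exponent is less than one. Hence $\rho_{\bm w}(h_j)\to0$ in probability.

\emph{Step 3: passage to the limit.} The sets $\{\rho:\rho(x^{2a+2})\le y\}$ of
probability measures are weakly compact. Thus the laws of
$(\rho_{\bm w},Y,\omega)$ are tight. By the theorems of Prokhorov and Skorokhod,
we may pass to a subsequence and assume that this triple converges almost surely.
Let $\rho$ be the weak limit of $\rho_{\bm w}$.

Almost surely $Y$ stays bounded, so the moments of order at most $2a+1$ converge.
Step 2 therefore gives (M1). Lower semicontinuity, Fatou's lemma and
\eqref{limsup} give $\E\rho(Q)\le\gamma(Q)$ for every $Q$ in Step 1. Taking
$Q=x^{2j}$ gives the upper bounds in (M2). For $j\le a$ and $\delta>0$, the
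polynomial $Q=C_\delta+\delta x^{2a+2}-x^{2j}$ is nonnegative when $C_\delta$ is
large. It gives $\E\rho(x^{2j})\ge\gamma(x^{2j})-\delta\gamma(x^{2a+2})$. Letting
$\delta\to0$ proves (M2).

Finally, $A$ is upper semicontinuous under weak convergence. Indeed, atoms whose
masses are bounded below stay in a compact set by tightness, and the portmanteau
theorem applies to closed intervals around a limit of their locations. Since
$A\le1$, the reverse Fatou lemma and \eqref{atoms} give $\E A(\rho)\ge1-p$.
\end{proof}

\subsection*{S4. Proof of Theorem~\ref{thm:sparse}}

(i) We first remove the subspace. Take $d=\lfloor D/(2r)\rfloor\ge D/(4r)$
disjoint blocks of $2r$ coordinates. The vectors supported on one block and
orthogonal to $L$ form a space of dimension at least $r$. An extreme point of its
intersection with $[-1,1]^D$ has at least $r$ coordinates equal to $\pm1$.
Normalizing these points gives orthonormal vectors
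$\bm e_1,\dots,\bm e_d\in L^\perp$ with disjoint supports and
$\|\bm e_i\|_\infty\le r^{-1/2}$.

Let $\xi_i=\bm e_i^\top\bm w$ and $\nu=\|\bm\xi\|_0$. Then
$\nu\le\|\bm w-\bm v\|_0$ for all $\bm v\in L$, so $\E\nu\le s$. Put
$b=R/(2\sqrt d)$ and $\varepsilon=\bias(\bm w)$. For $\bm t\in[-b,b]^d$, we have
$\|\sum_it_i\bm e_i\|_\infty\le R/\sqrt D$, and hence
$|\E\cos(\bm\xi^\top\bm t)-e^{-\|\bm t\|_2^2/2}|\le\varepsilon$.

In this proof, set
\[
g_i=\frac{3+\cos(b\xi_i/2)}4,\qquad G=\prod_{i=1}^dg_i,\qquad
F=\prod_{i=1}^d(2g_i-1).
\]
Each of $F$, $G$ and $G^2$ is a convex combination of functions
$\cos(\bm\xi^\top\bm t)$ with $\bm t\in[-b,b]^d$. Its expectation is therefore
within $\varepsilon$ of its Gaussian expectation. Since
$g_i^2-(2g_i-1)=(1-g_i)^2\le(b^2\xi_i^2/32)^2$, we have
$\E_\gamma(G^2-F)\le C/d$. Also, as $d\to\infty$,
\[
\E_\gamma(G-G^2)\to e^{-R^2/128}-e^{-R^2/64}=:2\theta>0.
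\]
Because $d\ge s/(4c_1)$, a small $c_1$ ensures that
\begin{equation}\label{two}
\E(G-G^2)\ge\theta-2\varepsilon,\qquad
\E(G^2-F)\le2\varepsilon+\frac{\theta^2}{16s}.
\end{equation}

At most $\nu$ of the numbers $1-g_i$ are nonzero, and their sum is at least
$1-G$. For $\nu\ge1$, the Cauchy--Schwarz inequality gives
\[
\frac F{G^2}=\prod_i\Big(1-\frac{(1-g_i)^2}{g_i^2}\Big)
\le\exp\Big(-\frac{(1-G)^2}\nu\Big)\le1-\frac{(1-G)^2}{2\nu}.
\]
Hence $G-G^2\le\sqrt{2\nu(G^2-F)}$, which also holds when $\nu=0$. A second
application of Cauchy--Schwarz gives $(\E(G-G^2))^2\le2s\,\E(G^2-F)$. If
$\varepsilon\le\theta/4$, then \eqref{two} yields
$\theta^2/4\le4s\varepsilon+\theta^2/8$. In all cases
$\varepsilon\ge\min\{\theta/4,\theta^2/(32s)\}$, which proves (i).

(ii) Let $\rho$ be the standardized Bernoulli law and $\kappa=\rho(x^3)$. For
$p\le1/2$, we have $|\kappa|\le p^{-1/2}$ and $\rho(x^4)\le1/p$. In the notation
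of S2, Taylor's theorem gives $\psi(t)=-\ii\kappa t^3/6+O(t^4/p)$ for $|t|\le R$,
uniformly in $p$. When $pD\ge1$, it follows that
$\sum_i|\psi(t_i)|=O((pD)^{-1/2})$ and
$\sum_i\operatorname{Re}\psi(t_i)=O((pD)^{-1})$. The upper bound follows from
\eqref{product} and \eqref{edgeworth}.

For fixed $p\in(0,1)$, we use the identity $\rho(x^4)=\kappa^2+1$ and expand one
order further:
\[
\operatorname{Re}\prod_i(1+\psi(t_i))-1=\frac{\kappa^2-2}{24}\sum_it_i^4
-\frac{\kappa^2}{72}\Big(\sum_it_i^3\Big)^2+O(D^{-3/2}).
\]
This is $O(1/D)$ throughout the cube. It has exact order $1/D$ at
$t_i=(-1)^iR/\sqrt D$ if $\kappa^2\ne2$, and at $t_i=R/\sqrt D$ if
$\kappa^2=2$. \qed

\subsection*{S5. Proofs of Theorems~\ref{thm:plain} and~\ref{thm:offset}}

\begin{proof}[Proof of Theorem~\ref{thm:plain}]
\emph{Upper bounds.} For any $p>0$, the symmetric three-point law with variance
one and mass $1-p$ at zero gives $O(D^{-1})$, by Lemma~\ref{lem:suff}(i) with
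$a=0$. For $r\ge1$, the Gauss rule $\sigma_{2r+1,0}$ has mass $1-p_r$ at zero and
is exact to degree $4r+1$. Lemma~\ref{lem:suff}(i) with $a=2r-1$ gives
$\cE(p_r,D)=O(D^{-2r})$. By (F2), the same rule is $2r$-admissible. Thus
Lemma~\ref{lem:suff}(ii) gives $\cE(p,D)=O(D^{-2r-1})$ for $p>p_r$.

\emph{Lower bounds.} Let $r\ge1$, $p\le p_r$ and $\E\|\bm w\|_0\le pD$. The even
polynomial $q=(1-p_r)\sum_{j\le2r}h_j(0)h_j$ satisfies $q(0)=1$ and
$\gamma(q^2)=1-p_r$. For a constant $\lambda>0$, apply Lemma~\ref{lem:tests} with
$J=4r+4$ and
\[
P(x)=q(x)^2(1-\lambda x^2/D)^2.
\]
For $D\ge\lambda$, the coefficients of $P$ are bounded independently of
$\lambda$. Since $b^{-2}=O(D)$, condition \eqref{M} holds with
$M=C_\lambda D^{2r-1}$ for some $C_\lambda\ge1$. In particular $M\ge D$. Using
\eqref{atoms}, $P\ge0$ and $P(0)=1$, we obtain
\begin{align*}
1-p&\le\E\rho_{\bm w}(\{0\})\le\E[\omega\rho_{\bm w}(P)]+\E|\omega-1|\\
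&\le1-p_r-\frac{2\lambda\gamma(x^2q^2)}D+\frac{\lambda^2\gamma(x^4q^2)}{D^2}
+\frac CD+CM\varepsilon,
\end{align*}
where $C$ does not depend on $\lambda$. Fix $\lambda$ so that
$2\lambda\gamma(x^2q^2)\ge C+2$. For large $D$, this gives
\[
CC_\lambda D^{2r-1}\varepsilon\ge p_r-p+D^{-1}.
\]
Hence $\varepsilon=\Omega(D^{-(2r-1)})$ if $p<p_r$, and
$\varepsilon=\Omega(D^{-2r})$ if $p=p_r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:offset}]
The lower bound is the contrapositive of Lemma~\ref{lem:nec}. The upper bound
follows from Lemma~\ref{lem:suff}(ii). The last assertion combines the two, using
$\cE^*\le\cE=O(D^{-1})$ when $a=1$.
\end{proof}

\subsection*{S6. Proof of Theorem~\ref{thm:values}}

\emph{Part (ii).} The rule $\sigma_{2r+1,0}$ is $a$-admissible for $a\le2r$,
which gives the upper bound. For the lower bound, let
$r=\lfloor(a+2)/4\rfloor$. An $a$-admissible $\rho$ is almost surely exact to
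degree $4r$. Integrating the square of $\sum_{j\le2r}h_j(\eta)h_j(x)$ gives the
classical bound $\rho(\{\eta\})\le1/\Lambda_{2r+1}(\eta)$. By (F1),
$(h_j^2+h_{j+1}^2)'=2xh_j^2$. Summing over odd $j<2r$ shows that
$\Lambda_{2r+1}$ is smallest at zero. Thus $A(\rho)\le1-p_r$.

\medskip
\emph{Part (i).} Part (ii) gives $p_2^*=1/3$. Let $\rho$ be $1$-admissible, with
a largest atom at $\eta$. By (M1), the polynomials $1$, $x$ and $x^2-1$ are
orthogonal in $L^2(\rho)$. Put $\beta=1-1/\sqrt2$ and
$\mu=\max\{0,1-\beta|\eta^2-1|\}$, and let
\[
q(x)=\pm\beta(x^2-1)+\mu\,\frac{1+\eta x}{1+\eta^2},
\]
with the sign chosen so that $\pm(\eta^2-1)\ge0$. Then $q(\eta)\ge1$, so
\[
A(\rho)\le\rho(q^2)=\beta^2(\rho(x^4)-1)+\frac{\mu^2}{1+\eta^2}.
\]
We claim that $\mu^2\le(1+\eta^2)/2$. This is clear for $\eta^2\ge1$. On
$0\le\eta^2\le1$, the left side is convex in $\eta^2$, and equality holds at both
endpoints. Since $\E\rho(x^4)\le3$, we conclude that
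\[
\E A(\rho)\le2\beta^2+\tfrac12=\tfrac72-2\sqrt2.
\]
Both laws in \eqref{mixture} are symmetric with variance one. For that mixture,
\begin{align*}
\E\rho(x^4)&=(3-2\sqrt2)+(2\sqrt2-2)(2+\sqrt2)=3,\\
\E A(\rho)&=(3-2\sqrt2)/2+(2\sqrt2-2)/\sqrt2=\tfrac72-2\sqrt2.
\end{align*}
Therefore $p_1^*=2\sqrt2-5/2$. Lemma~\ref{lem:suff}(i) gives
$\cE^*(p_1^*,D)=O(D^{-2})$. The matching lower bound follows from
Theorem~\ref{thm:offset}, because $p_1^*<p_2^*$.

\medskip
\emph{Part (iii).} Part (ii) and (F1) give $1-p_a^*\le(1+o(1))\sqrt{\pi/a}$. For
the converse, we construct a random measure with mean exactly $\gamma$, so that
(M2) is automatic. We average the rules $\sigma_{l,\tau}$ over $\tau$, a standard
device in the spectral theory of Jacobi matrices.

\emph{Step 1: estimates for $\Lambda_l$.} Let $d$ be a large integer,
$l\in\{d,d+1\}$, $u=|x|/(2\sqrt d)$ and $H_l=h_l^2+h_{l-1}^2$. Let $\varphi$ be
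the Gaussian density. The Christoffel--Darboux formula and (F1) give
\begin{gather*}
\Lambda_l=\sqrt l\,(h_l'h_{l-1}-h_lh_{l-1}')=lH_l-\sqrt l\,xh_lh_{l-1},\\
(\Lambda_l\varphi)'=-\sqrt l\,h_lh_{l-1}\varphi.
\end{gather*}
Since $|h_lh_{l-1}|\le H_l/2$, the first identity yields
\begin{equation}\label{LH}
(1-u)\,lH_l\le\Lambda_l\le(1+u)\,lH_l.
\end{equation}
For $u<1$, the second then yields
$|(\log\Lambda_l\varphi)'|\le1/(2\sqrt d(1-u))$. Integrating, and using (F1) at
zero, we get
\begin{equation}\label{Lphi}
1-u\le\frac{\Lambda_l(x)\varphi(x)}{\Lambda_l(0)\varphi(0)}\le\frac1{1-u},
\qquad\Lambda_l(0)\varphi(0)\sim\frac{\sqrt l}\pi.
\end{equation}

\emph{Step 2: a random quadrature rule.} Fix $\theta_0\in(0,\pi/4)$ and
$\delta>0$, and put $T=\tan\theta_0<1$. Choose $u_0\in(0,1)$ with
$T(2u_0+T)<1$ and $(1+u_0)^2\le1+\delta$. Then choose an integer $q\ge2$ with
$8(1-u_0^2)^{q-1}\le1$. These choices do not depend on $d$.

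Draw $l$ uniformly from $\{d,d+1\}$ and, independently, $\theta$ uniformly from
$[-\theta_0,\theta_0]$. Set $\sigma=\sigma_{l,\tan\theta}$. For large $d$, all
absolute row sums of the matrix in (F2) are less than $2\sqrt d$. Thus $\sigma$
is supported in $\{u<1\}$.

A continuous branch of $\arctan(h_l/h_{l-1})$ has derivative
$\Lambda_l/(\sqrt lH_l)>0$, and the nodes of $\sigma$ are the points where this
branch equals $\theta$ modulo $\pi$. By a change of variables,
$\bar\sigma=\E\sigma$ has density
\[
\frac1{4\theta_0}\sum_{l=d}^{d+1}
\frac{\mathbf 1\{|h_l|\le T|h_{l-1}|\}}{\sqrt l\,H_l}.
\]
By \eqref{LH} and \eqref{Lphi}, each summand is at most
$(1+\delta)\pi\varphi\,(1+u)/(1-u)$ when $d$ is large and $u<1$.

For $u\le u_0$, at most one summand is nonzero. Otherwise the recurrence would
give
\[
\sqrt d\,|h_{d-1}|\le|x||h_d|+\sqrt{d+1}\,|h_{d+1}|
\le T\big(2u_0\sqrt d+T\sqrt{d+1}\big)|h_{d-1}|.
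\]
For large $d$ this forces $h_{d-1}(x)=h_d(x)=0$, which is impossible.

\emph{Step 3: the admissible measure.} Let $f(x)=(1-u^2)^q$, a polynomial in $x$
of degree $2q$, and let $\lambda=4\theta_0/(\pi(1+\delta)^2)$. The quantity
\[
f\,\frac{1+u}{1-u}=(1+u)^2(1-u^2)^{q-1}
\]
is at most $1+\delta$ for $u\le u_0$, and at most $1/2$ for $u_0<u<1$. Step 2
therefore gives $\lambda f\bar\sigma\le\gamma$ as measures. Hence
\[
\rho=\gamma-\lambda f\bar\sigma+\lambda f\sigma
\]
is a positive measure with $\E\rho=\gamma$. Both $\sigma$ and $\bar\sigma$ are
exact to degree $2d-2$, so $\rho$ is exact to degree $2d-2-2q$. It is thus
$a$-admissible for $d=\lceil a/2\rceil+q+2$.

By \eqref{LH}, the branch in Step 2 has derivative at least $\sqrt d/2$ on
$[0,2\pi/\sqrt d]$ for large $d$. So $\sigma$ always has a node $x$ in this
interval. By \eqref{Lphi}, uniformly in $l$ and $\theta$,
\[
A(\rho)\ge\frac{\lambda f(x)}{\Lambda_l(x)}
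=(\lambda+o(1))\sqrt{\frac\pi{2d}}=(\lambda+o(1))\sqrt{\frac\pi a}.
\]
Letting $\theta_0\to\pi/4$ and $\delta\to0$ proves (iii).

\medskip
\emph{Consequences.} Since $\cE^*\le\cE$, we have $\alpha^*\ge\alpha$. If
$p_{r-1}<p<p_r$, then $p<p_{4r-2}^*$ by (ii), so
$\alpha^*(p)\le4r-2=2\alpha(p)$. The two asymptotic formulas follow from
$1-p_r\sim\frac12\sqrt{\pi/r}$ and (iii). \qed

\subsection*{S7. Proof of Theorem~\ref{thm:spectral}}

(i) For the upper bound, use independent copies of one frequency $\bm w$. Each
entry of $\hat{\bm K}$ has variance at most $4/m$. Bounding the spectral norm by
the Frobenius norm gives
$\E\|\hat{\bm K}-\bm K\|\le n(2m^{-1/2}+\bias(\bm w))$.

For the lower bound, take any design and let $\bm w$ be a uniformly chosen one of
its frequencies. Then $\E\|\bm w\|_0^*\le pD$. Given
$\|\bm t\|_\infty\le R/\sqrt D$, choose $\bm x,\bm y\in[0,R]^D$ with
$\bm x-\bm y=\sqrt D\,\bm t$. Let the data consist of $\lfloor n/2\rfloor$ copies
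of $\bm x$ and $\lceil n/2\rceil$ copies of $\bm y$. The off-diagonal block of
$\hat{\bm K}-\bm K$ has equal entries, so Jensen's inequality gives
\[
\E\|\hat{\bm K}-\bm K\|\ge\frac n3
\big|\E\cos(\bm w^\top\bm t)-e^{-\|\bm t\|_2^2/2}\big|.
\]
The error is therefore at least $n\cE^*(p,D)/3$.

If instead all data points equal $\bm0$, then $\|\hat{\bm K}-\bm K\|=n|X|$, where
$X=m^{-1}\sum_j\cos2u_j$. We have $\E X^2=1/(2m)$ and $\E X^4\le3(\E X^2)^2$.
H\"older's inequality gives
$\E|X|\ge(\E X^2)^{3/2}/(\E X^4)^{1/2}\ge(6m)^{-1/2}$.

(ii) If $m\le N^{2/3}$, then $m^{-1/2}\ge N^{-1/3}$. Otherwise the mean cost per
frequency is at most $s=N^{1/3}$, and Theorem~\ref{thm:sparse}(i) with
$L=\operatorname{span}(\bm1)$ gives bias at least $c_1N^{-1/3}$. In both cases the
lower bound follows from (i). The stated Bernoulli design has cost at most $N$.
Its error is $O(nN^{-1/3})$ by Theorem~\ref{thm:sparse}(ii) and the upper bound
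above. \qed

\begin{thebibliography}{99}
\bibitem{Lee} J.-M. Lee, C. Yoo, S. W. Choi, P. A. Vanrolleghem, I.-B. Lee,
Nonlinear process monitoring using kernel principal component analysis,
Chem. Eng. Sci. 59 (2004) 223--234.
\bibitem{RR} A. Rahimi, B. Recht, Random features for large-scale kernel
machines, NIPS, 2007.
\bibitem{LP} D. Lopez-Paz, S. Sra, A. Smola, Z. Ghahramani, B. Sch\"olkopf,
Randomized nonlinear component analysis, ICML, 2014.
\bibitem{CJ} K. Chen, D. Jiang, Nonlinear principal component analysis with
random Bernoulli features for process monitoring, arXiv:2503.12456 (2025).
\bibitem{Ach} D. Achlioptas, Database-friendly random projections:
Johnson--Lindenstrauss with binary coins, J. Comput. Syst. Sci. 66 (2003)
671--687.
\bibitem{LHC} P. Li, T. Hastie, K. Church, Very sparse random projections, KDD,
2006.
\bibitem{GP} A. Garivier, E. Pilliat, On sparsity and sub-Gaussianity in the
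Johnson--Lindenstrauss lemma, Trans. Mach. Learn. Res. (2025), arXiv:2409.06275.
\bibitem{Akh} N. I. Akhiezer, The Classical Moment Problem and Some Related
Questions in Analysis, Oliver and Boyd, 1965.
\bibitem{ALC} H. Tiomoko Ali, Z. Liao, R. Couillet, Random matrices in service of
ML footprint: ternary random features with no performance loss,
arXiv:2110.01899 (2021).
\bibitem{DDR} T. Dao, C. De Sa, C. R\'e, Gaussian quadrature for kernel features,
NIPS, 2017, arXiv:1709.02605.
\bibitem{Smola} A. J. Smola, One-bit estimators via the balanced fast
Johnson--Lindenstrauss transform, arXiv:2611.35730 (2026).
\bibitem{LSS} Q. V. Le, T. Sarl\'os, A. J. Smola, Fastfood: approximate kernel
expansions in loglinear time, arXiv:1408.3060 (2014).
\bibitem{MSW} S. Mahabadi, S. Silwal, T. Wagner, Random Fourier features in
near-linear time, arXiv:2610.14751 (2026).
\bibitem{Simon} B. Simon, The Christoffel--Darboux kernel, Proc. Sympos. Pure
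Math. 79 (2008) 295--335.
\bibitem{Richter} H. Richter, Parameterfreie Absch\"atzung und Realisierung von
Erwartungswerten, Bl\"atter der DGVFM 3 (1957) 147--162.
\end{thebibliography}

\end{document}
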